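# The approximation threshold for determinants of interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Horáček, Hladík and Matějka proved that an interval determinant cannot be enclosed in polynomial time with relative error less than one, or with a fixed absolute error, unless P = NP. We find the exponential rate of the best relative error that can be guaranteed. Let $k$ be the number of rows containing an interval of positive radius, and let $\kappa=\sqrt{\pi \mathrm e/2}=2.066\ldots$ An enclosure whose relative error and overestimation of width are both at most $2\kappa^k$ is computable in polynomial time. For every fixed $1<c<\kappa$, guaranteeing $c^k$ in either sense is NP-hard. For two special classes of $n\times n$ matrices we prove hardness of the factor $c^n$ for some $c>1$. The first class is that of the original theorem: a nonnegative positive definite midpoint and all radii equal to one. The second consists of regular matrices with identity midpoint, which answers a question of the same authors.

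## 1. Introduction

Enclosures of interval determinants are used to certify nonsingularity in robotics, computer graphics and approximation theory; see the references in [11]. The user of an enclosure method would like to know how far its output can be from the true range.

The main theorem of Horáček, Hladík and Matějka [11] excludes a relative error $\varepsilon<1$, because such an enclosure would decide whether the range contains zero. That argument gives nothing for $\varepsilon\ge1$. It also does not address the width of an enclosure, by which methods are compared in practice.

Here we determine the optimal exponential rate for both measures, in terms of the number $k$ of uncertain rows. Section 4 proves that no base below $\kappa=\sqrt{\pi \mathrm e/2}$ is attainable unless P = NP. This is our principal result. Section 5 attains the base $\kappa$ by combining known tools.

The hard matrices of Section 4 have order $n$ somewhat larger than $k$. Section 6 gives lower bounds exponential in $n$ itself, with a base that we do not optimize. One holds under the hypotheses of the approximation theorems of [11], and so strengthens both of them. The other concerns the maximum determinant of regular matrices with identity midpoint.

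## 2. Basic notation and definitions

An interval matrix with midpoint $A_c$ and radius $A_\Delta\geq0$ is the set $\mathbf A=[A_c-A_\Delta,A_c+A_\Delta]$. All inputs are rational and of order $n$, and running times refer to their bit size. We put

$$\det(\mathbf A)=\{\det A: A\in\mathbf A\},\qquad \mu(\mathbf A)=\max_{A\in \mathbf A}|\det A|.$$

An *enclosure* is an interval $\mathbf d\supseteq\det(\mathbf A)$. Its width is $\mathrm w(\mathbf d)$, and $\operatorname{mag}(\mathbf d)$ is the largest absolute value in it. A row of $\mathbf A$ is *uncertain* if it contains an interval of positive radius.

We write $E$ for the matrix of ones, $e_\ell$ for a coordinate vector, $\varrho$ for the spectral radius and $\preceq$ for the semidefinite order. Expectations over finite sets are uniform. A *zonotope* is a set $W[-1,1]^p$, represented by a rational matrix $W$ whose columns are its *generators*.

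**Definition 2.1 (Approximation).** An enclosure $\mathbf d$ is a *relative*, *absolute* or *width $\alpha$-approximation* if, respectively,

$$\mathbf d\subseteq[1-\alpha,1+\alpha]\cdot\det(\mathbf A),\qquad \mathbf d\subseteq\det(\mathbf A)+[-\alpha,\alpha],\qquad \mathrm w(\mathbf d)\le\alpha\,\mathrm w(\det(\mathbf A)).$$

We say that *$\alpha$-approximation is NP-hard* on a class of matrices if a polynomial time algorithm for any one of these three tasks would imply P = NP.

**Lemma 2.2.** *Let $\alpha\ge1$, possibly depending on $\mathbf A$. Suppose that a polynomial reduction maps all sufficiently large instances of an NP-hard problem to a matrix $\mathbf A$ and a rational $\tau\ge1$. Suppose that $\mu(\mathbf A)>3\alpha\tau$ for yes-instances and $\mu(\mathbf A)\le\tau$ for no-instances. Then $\alpha$-approximation is NP-hard on the matrices produced.*

*Proof.* Each of the three conditions implies $\mu(\mathbf A)\le\operatorname{mag}(\mathbf d)\le3\alpha\max(\mu(\mathbf A),1)$. So it suffices to compare $\operatorname{mag}(\mathbf d)$ with $3\alpha\tau$. ∎

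## 3. Earlier results

The determinant is affine in each entry, so its extremes on $\mathbf A$ occur at vertices. Computing them exactly is NP-hard [13]. Colbrook and Stepaniants [4] recently proved NP-hardness of the exact range even for regular tridiagonal matrices. For approximation, the result that we improve is the following.

**Theorem 3.1 ([11, Theorems 4.1 and 4.2]).** *Assume P ≠ NP and let $A_\Delta=E$. For $0<\varepsilon<1$, there is no polynomial relative $\varepsilon$-approximation for nonnegative positive definite $A_c$. For fixed $\varepsilon>0$, there is no polynomial absolute $\varepsilon$-approximation for positive definite $A_c$.*

For ranges of general polynomials, every constant factor in width is known to be NP-hard [12].

A related problem is to select $k$ vectors of largest determinant from explicit lists. It is NP-hard to approximate within $c^k$ for some $c>1$ [5]. When one vector is taken from each list, the saddle-point relaxation of Nikolov and Singh [15] estimates the largest absolute determinant within $\mathrm e^{k/2}$. A selection within $\mathrm e^{O(k)}$ can also be found [1, 17]. In our problem a row has exponentially many vertices, and even maximizing a positive semidefinite form over them is hard. For that task Nesterov [14] obtained the factor $\pi/2$, and Briët, Regev and Saket [3] proved it optimal. We will show that the two losses multiply in the worst case.

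We use four published results.

**Theorem 3.2 (Håstad [10]).** *Consider lists of equations $w_iw_jw_l=b$, each in three distinct $\pm1$ variables and with $b=\pm1$. For every $\eta>0$, it is NP-hard to distinguish lists in which a fraction $1-\eta$ can be satisfied from lists in which at most a fraction $(1+\eta)/2$ can be satisfied.*

For a graph $G$, let $\operatorname{uc}(G)$ be the least number of edges left uncut by a bipartition of its vertices.

**Theorem 3.3 (Berman and Karpinski [2]).** *There is $\gamma>0$ with the following property. Given a simple graph $G$ with $m$ edges and degrees between 1 and 3, and a number $u_0\in[0,m]$, it is NP-hard to distinguish $\operatorname{uc}(G)\le u_0$ from $\operatorname{uc}(G)\ge u_0+\gamma m$.*

Simplicity is no restriction, since subdividing every edge twice preserves $\operatorname{uc}$.

**Theorem 3.4 (Gurvits [8]).** *For positive semidefinite $k\times k$ matrices $\Sigma_1,\dots,\Sigma_k$, the coefficient of $t_1\cdots t_k$ in $\det(\sum t_i\Sigma_i)$ is at least*

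$$\frac{k!}{k^k}\,\inf\Big\{\det\Big(\sum t_i\Sigma_i\Big): t_i>0,\ \prod t_i=1\Big\}.$$

**Theorem 3.5 (Berry–Esseen; see [3, Theorem 4.2]).** *There is an absolute constant $K$ such that, for every real vector $z$ and a uniform random sign vector $\sigma$,*

$$\mathbb E|\langle z,\sigma\rangle|\le\sqrt{2/\pi}\,\|z\|_2+K\|z\|_\infty .$$

## 4. Hardness of approximation

**Theorem 4.1 (Optimal inapproximability).** *Let $1<c<\kappa=\sqrt{\pi\mathrm e/2}$ and $\xi>0$ be fixed. Then $c^k$-approximation is NP-hard for interval matrices with $k$ uncertain rows, even if their order satisfies $n\le k^{1+\xi}$.*

We first encode a list of equations in a zonotope. In the no-case its points are short, which accounts for $\pi/2$. They are also spread over many coordinates, and a second construction turns this into the factor $\mathrm e$.

### 4.1. From equations to a zonotope

**Lemma 4.2.** *For every $\eta>0$ it is NP-hard to distinguish the following cases for a list $\mathcal L$ of equations $w_iw_jw_l=b$ whose length is a power of four.*

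- *Yes: some assignment satisfies at least a fraction $1-\eta$ of $\mathcal L$.*
- *No: $|\mathbb E_{\mathcal L}\, b\,f_1(i)f_2(j)f_3(l)|\le\eta$ for all functions $f_1,f_2,f_3$ with values in $[-1,1]$.*

*Proof.* Apply Theorem 3.2 with $\eta/10$, and list each equation with all six orders of its variables. In the no-case the polynomial $P(w)=\mathbb E\,b\,w_iw_jw_l$ is at most $\eta/10$ on sign vectors. It is odd and multilinear, so $|P|\le\eta/10$ on the whole cube. The trilinear form in the statement is symmetric, and therefore equals

$$\frac1{48}\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,P(\sigma_1f_1+\sigma_2f_2+\sigma_3f_3).$$

Its absolute value is at most $\frac{8\cdot27}{48}\cdot\frac{\eta}{10}<\eta/2$.

Now repeat the list cyclically up to the first power of four exceeding $2|\mathcal L|/\eta$. The last, incomplete copy forms at most a fraction $\eta/2$ of the result. ∎

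In the next lemma, the test by random signs is that of [3]. Imposing the constraints through a linear subspace is an idea of [7], also used in [3]. We additionally need a fourth-moment bound for every point of the zonotope, and obtain it by working at two scales.

**Lemma 4.3.** *For every rational $\delta\in(0,1)$ there are $\eta>0$ and an integer $R\ge1/\delta$ with the following property. From a list as in Lemma 4.2 one can compute in polynomial time a set $V$, whose size is a power of four, and a zonotope $Z\subset(\mathbb R^R)^V$ with $O_\delta(|V|)$ generators, such that:*

- *In the yes-case there is $x=(x_v)_{v\in V}$ such that, for all but a fraction $\delta$ of the indices $v$, the vector $x_v$ is within $\ell_1$-distance $\delta$ of some $\pm e_\ell$. Moreover, $(x_v+z_ve_0)_{v\in V}\in Z$ whenever all $|z_v|\le\delta/8$.*
- *In the no-case every $x\in Z$ satisfies*

$$\mathbb E_v\|x_v\|_2^2\le 2/\pi+\delta,\qquad \mathbb E_v\|x_v\|_4^4\le\delta^4. \tag{4.1}$$

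*Proof.* Choose $s$ with $4K(2(5/8)^s)^{1/8}\le\delta/2$. Next choose $r\ge s$ such that $R=4^r\ge1/\delta$ and $2\cdot16^s(5/8)^r\le(\delta/2)^4$. Finally choose $\eta\le(5/8)^r$ with $r\eta(1+R/\delta^2)\le\delta$.

*Construction.* Let $\mathbb G=\mathbb F_2^2$. For an equation $u$ with right-hand side $b_u$, denote its three variables by $\operatorname{var}(u,a)$, where $a\in\mathbb G\setminus\{0\}$. Let $\operatorname{var}(u,0)$ be a dummy variable common to all equations.

Put $V=\mathcal L^r$ and $\Omega=V\times\mathbb G^r$. Let $\mathcal H$ be the space of functions on $\Omega$ of the form

$$y(v,a)=\beta(v,a)\,\phi\big(\operatorname{var}(v_1,a_1),\dots,\operatorname{var}(v_r,a_r)\big),\qquad \beta(v,a)=\prod_{i:\,a_i=0}b_{v_i},$$

where $\phi$ is an arbitrary real function. The orthogonal projection $\Pi$ onto $\mathcal H$ multiplies by $\beta$, averages over the points with the same tuple of variables, and multiplies by $\beta$ again. Hence it is rational and does not increase the maximum norm.

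For $1\le j\le r$ and $\omega=(v,a_{j+1},\dots,a_r)$, let $\Phi_jy(\omega)\in\mathbb R^{\mathbb G^j}$ be the vector of Fourier coefficients

$$\Phi_jy(\omega)_\ell=\mathbb E_{a'\in\mathbb G^j}(-1)^{\ell\cdot a'}\,y(v,a',a_{j+1},\dots,a_r).$$

The map $\Phi_j$ is invertible, and $\mathbb E_\omega\langle\Phi_jy,\Phi_jy'\rangle=\mathbb E_\Omega\, yy'$.

Consider the zonotope

$$\mathcal C=\big\{\mathbb E_\sigma f(\sigma)\sigma\ :\ f:\{\pm1\}^{\mathbb G^s}\to[-1,1]\big\}\subset\mathbb R^{\mathbb G^s}.$$

It contains $0$ and every $\pm e_\ell$. Its support function is $z\mapsto\mathbb E|\langle z,\sigma\rangle|$, so it lies in the Euclidean unit ball.

Let $\mathcal G$ be the set of functions $g$ on $\Omega$ with $\Phi_sg(\omega)\in\mathcal C$ for all $\omega$. Identify $\mathbb G^r$ with $\{0,\dots,R-1\}$ and define

$$Z=\Phi_r\Pi\,\mathcal G+\{(z_ve_0)_{v\in V}:|z_v|\le\delta/8\}.$$

This is a zonotope with $O_\delta(|V|)$ generators, computable in polynomial time.

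*Yes-case.* Take a good assignment $w$ and give the dummy variable the value 1. Let $y^*\in\mathcal H$ correspond to the function $\phi$ that multiplies the values of its $r$ variables.

A sign function on $\mathbb G$ whose four values have product 1 is a character up to sign. So if all equations in $v$ are satisfied, then $y^*(v,\cdot)$ is a character of $\mathbb G^r$ up to sign. This holds for all but a fraction $r\eta$ of $V$.

Let $g=y^*$ on these $v$ and $g=0$ elsewhere. Then $g\in\mathcal G$ and $\mathbb E(\Pi g-y^*)^2\le\mathbb E(g-y^*)^2\le r\eta$. For $x=\Phi_r\Pi g$ we obtain

$$\mathbb E_v\|x_v-\Phi_ry^*(v)\|_1^2\le Rr\eta.$$

By Markov's inequality, the fraction of exceptional $v$ is at most $r\eta+Rr\eta/\delta^2\le\delta$.

*No-case.* Put $\theta_j=(5/8)^j+\eta\le2(5/8)^j$. We claim that

$$\mathbb E_\omega\|\Phi_jy(\omega)\|_4^4\le\theta_j\|y\|_\infty^4\qquad(y\in\mathcal H). \tag{4.2}$$

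For fixed $\omega$, the sum of fourth powers of the Fourier coefficients is the average of $y(a^1)y(a^2)y(a^3)y(a^4)$ over quadruples in $\mathbb G^j$ with sum zero. In each coordinate $i\le j$, the entries $a^1_i,\dots,a^4_i$ are distinct with probability $3/8$, independently of the other coordinates. Quadruples with no such coordinate contribute at most $(5/8)^j\|y\|_\infty^4$.

For any other quadruple, take such a coordinate $i$ and fix everything except the equation $v_i$. The product then has the form $\|y\|_\infty^4\,b\,f_1f_2f_3$ from Lemma 4.2. Its average over $v_i$ is at most $\eta\|y\|_\infty^4$. This proves (4.2).

Let $g\in\mathcal G$ and $y=\Pi g$. Since $\mathcal C$ lies in the unit ball of a space of dimension $4^s$, we have $\mathbb Eg^2\le1$ and $\|g\|_\infty\le2^s$. The same bounds hold for $y$. Thus (4.2) with $j=r$ gives

$$\mathbb E_v\|\Phi_ry(v)\|_4^4\le16^s\theta_r\le(\delta/2)^4. \tag{4.3}$$

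To bound the second moment, let $M=\theta_s^{-1/8}$, and let $y'$ equal $y$ where $|y|\le M$ and zero elsewhere. Then $y'\in\mathcal H$ and $\mathbb E|y-y'|\le1/M$. Applying (4.2) to $y'$ gives

$$\mathbb E_\omega\|\Phi_sy\|_\infty\le\mathbb E_\omega\|\Phi_sy'\|_4+\mathbb E|y-y'|\le M\theta_s^{1/4}+1/M=2\theta_s^{1/8}.$$

Since $\Pi$ is an orthogonal projection and $\Phi_sg(\omega)\in\mathcal C$, Theorem 3.5 yields

$$\mathbb Ey^2=\mathbb E\,yg=\mathbb E_\omega\langle\Phi_sy,\Phi_sg\rangle\le\sqrt{2/\pi}\,(\mathbb Ey^2)^{1/2}+2K\theta_s^{1/8}.$$

The first term on the right is at most $\frac12(2/\pi+\mathbb Ey^2)$. Hence $\mathbb Ey^2\le2/\pi+\delta/2$.

The second summand of $Z$ increases each of $(\mathbb E\|x_v\|_2^2)^{1/2}$ and $(\mathbb E\|x_v\|_4^4)^{1/4}$ by at most $\delta/8$. Together with (4.3) and $\mathbb Ey^2\le1$, this gives (4.1). ∎

### 4.2. From the zonotope to a determinant

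Identify $V$ with $\mathbb Z_{|V|}$ and put $\Gamma=V\times\mathbb Z_R$. Let $H$ be the Sylvester–Hadamard matrix of order $|V|$, scaled to be orthogonal. Its entries $\pm|V|^{-1/2}$ are rational.

We define a family $\mathcal M$ of matrices of order $k=|\Gamma|^R$. The columns are the points $j=(j_t)_{t\in\mathbb Z_R}$ of the grid $\Gamma^R$. A *line of direction $t$* is obtained by varying $j_t$ and fixing the other coordinates. The *position* of $j$ on its line of direction $t$ is

$$(v,\ell)=\sum_{t'}j_{t'}+(0,t)\in\Gamma .$$

Every position occurs exactly once on each line. The component $v$ depends only on $j$, and we call it the *type* of $j$. For fixed $j$, the component $\ell$ runs through $\mathbb Z_R$ as $t$ does.

The rows are the pairs $(\Lambda,h)$, where $\Lambda$ is a line and $h\in V$. Each direction has $m=k/R$ rows. Every row chooses its own point $x=x^{\Lambda,h}\in Z$. Its entry at the point of $\Lambda$ with position $(v,\ell)$ is $H_{hv}x_{v\ell}$, and its entries outside $\Lambda$ are zero. The family $\mathcal M$ consists of all matrices obtained in this way.

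**Lemma 4.4.** *In the yes-case of Lemma 4.3, some $A\in\mathcal M$ satisfies*

$$|\det A|\ge\big((1-\delta)(\delta/16)^{\delta}\big)^k.$$

*Proof.* Let all rows use the point $(x_v+z_ve_0)_v$. Multiply the rows of each line by $H^T$, which preserves $|\det A|$. Row $(\Lambda,v)$ is then supported on columns of type $v$. So the matrix splits into $|V|$ square blocks of order $d=k/|V|$, namely

$$\sum_\ell x_{v\ell}P_{v\ell}+z_vP_{v0}.$$

Here $P_{v\ell}$ matches each line with its point of position $(v,\ell)$. By the properties of positions, it is a permutation matrix.

If $x_v$ is within $\ell_1$-distance $\delta$ of some $\pm e_\ell$, take $z_v=0$. All singular values of the block are then at least $1-\delta$.

For an exceptional $v$, the determinant of the block is, up to sign, a monic polynomial of degree $d$ in $z_v$. By Chebyshev's extremal theorem, its absolute value is at least $(\delta/16)^d$ somewhere in $[-\delta/8,\delta/8]$. There are at most $\delta|V|$ exceptional blocks, and the bound follows. ∎

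The next proof exposes the directions in random order, a device familiar from Radhakrishnan's proof of Brégman's theorem [16].

**Lemma 4.5.** *In the no-case of Lemma 4.3, every $A\in\mathcal M$ satisfies*

$$(\det A)^2\le\Big((2/\pi+2\delta)\exp\int_0^1\log(z+2\delta)\,dz\Big)^k.$$

*Proof.* We may assume that $A$ is nonsingular. Let $F_t(j)$ be the sum of $A_{ij}^2$ over the rows $i$ of direction $t$. If $j$ has position $(v,\ell)$ on its line $\Lambda$ of that direction, then $F_t(j)=\mathbb E_h(x^{\Lambda,h}_{v\ell})^2$. By (4.1) and Jensen's inequality,

$$\sum_{t,j}F_t(j)\le(2/\pi+\delta)k,\qquad \sum_{t,j}F_t(j)^2\le\delta^4k.$$

Put $S_j=\delta+\sum_tF_t(j)$. Divide column $j$ by $\sqrt{S_j}$, call the resulting matrix $B$, and put $f_t(j)=F_t(j)/S_j$. Then

$$(\det A)^2\le(2/\pi+2\delta)^k(\det B)^2,\qquad\sum_tf_t(j)\le1,\qquad\sum_{t,j}f_t(j)^2\le\delta^2k, \tag{4.4}$$

where the first bound is the arithmetic–geometric mean inequality for the $S_j$.

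Let $B_t$ consist of the $m$ rows of $B$ of direction $t$. For a set $D$ of $q$ directions, let $Q_D$ be the orthogonal projection onto the orthogonal complement of all rows of $B$ with directions outside $D$. Its rank is $qm$.

The coordinates indexed by $D$ are constant on the support of each of these rows. Hence $Q_D(j,j')=0$ unless $j$ and $j'$ agree in all coordinates in $D$. Distinct points on a line of direction $t$ differ in coordinate $t$. Therefore

$$\operatorname{tr}(B_tQ_DB_t^T)=\sum_jQ_D(j,j)f_t(j)\qquad(t\in D). \tag{4.5}$$

Let $D$ be a uniform random set of size $q$, and put

$$\zeta_j=\sum_{t\in D}f_t(j)-\frac qR\sum_tf_t(j).$$

The events $t\in D$ are pairwise nonpositively correlated and $f_t(j)\ge0$, so $\mathbb E\zeta_j^2\le\frac qR\sum_tf_t(j)^2$. Also $\sum_jQ_D(j,j)^2\le\operatorname{tr}Q_D=qm$. By (4.4) and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_jQ_D(j,j)\sum_{t\in D}f_t(j)\le\frac qR\,qm+\Big(qm\cdot\frac qR\,\delta^2k\Big)^{1/2}=qm\Big(\frac qR+\delta\Big). \tag{4.6}$$

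Order the directions uniformly at random. Let $D_q$ be the set of the last $q$ directions and $t_q$ the first of these. Block Gram–Schmidt orthogonalization gives

$$(\det B)^2=\prod_{q=1}^R\det(B_{t_q}Q_{D_q}B_{t_q}^T)\le\prod_{q=1}^R\Big(\frac1m\operatorname{tr}(B_{t_q}Q_{D_q}B_{t_q}^T)\Big)^m.$$

Given $D_q$, the direction $t_q$ is uniform in it. By (4.5) and (4.6), the $q$-th normalized trace has expectation at most $q/R+\delta$. Taking logarithms and expectations, and using Jensen's inequality and $1/R\le\delta$, we get

$$\log(\det B)^2\le m\sum_{q=1}^R\log(q/R+\delta)\le k\int_0^1\log(z+2\delta)\,dz .$$

The lemma now follows from (4.4). ∎

### 4.3. The interval matrix

*Proof of Theorem 4.1.* The rows of a matrix in $\mathcal M$ range independently over zonotopes $W_i[-1,1]^p\subset\mathbb R^k$, where $p=O_\delta(|V|)$. Let $C$ be the $kp\times k$ matrix obtained by stacking $W_1^T,\dots,W_k^T$. Let $\mathbf X$ be the $k\times kp$ interval matrix whose $i$-th row has entries $[-1,1]$ in the $i$-th group of $p$ columns and zeros elsewhere. Put

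$$\mathbf A=\begin{pmatrix}0&\mathbf X\\ C&I\end{pmatrix}.$$

This matrix has $k$ uncertain rows. Its members have determinants $\det(-XC)$, and $XC$ ranges over $\mathcal M$. Since $R$ is a constant, the construction takes polynomial time.

As $\delta\to0$, the base in Lemma 4.4 tends to 1. The base in Lemma 4.5 tends to $2/(\pi\mathrm e)=\kappa^{-2}$. Fix $c'\in(c,\kappa)$. For small $\delta$, there is thus a rational constant $a>0$ such that $\mu(\mathbf A)\le a^k$ in the no-case and $\mu(\mathbf A)\ge(c'a)^k$ in the yes-case. Multiply one row by $a^{-k}$ and apply Lemma 2.2 with $\tau=1$.

Finally, $k\ge|V|^R$ gives $n=k(1+p)=O_\delta(k^{1+\delta})$. So it suffices to take $\delta<\xi$. ∎

## 5. Guaranteed enclosures – general case

We now match the lower bound. The method replaces the probability vectors in the relaxation of Nikolov and Singh [15] by correlation matrices, and its analysis uses Nesterov's rounding [14].

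**Theorem 5.1 (Magnitude).** *For an interval matrix with $k\ge1$ uncertain rows, a rational $U$ with $\mu(\mathbf A)\le U\le\kappa^k\mu(\mathbf A)$ is computable in deterministic polynomial time.*

*Proof.* Put the uncertain rows first. If the other rows are linearly dependent, return 0. Otherwise, column elimination gives a rational $n\times k$ matrix $N$ with $\det A=\det(A'N)$ for all $A\in\mathbf A$, where $A'$ consists of the first $k$ rows of $A$.

Let $c_i$ and $r_i$ be the midpoint and radius of row $i$, written as columns. Put $G_i=N^T[c_i,\operatorname{diag}(r_i)]$. Changing the sign of a row preserves the absolute determinant, so

$$\mu=\max_{s_1,\dots,s_k\in\{\pm1\}^{n+1}}|\det(G_1s_1,\dots,G_ks_k)|.$$

Clearing denominators multiplies $\mu$ by a known factor. We may therefore assume that the $G_i$ are integral, and then $\mu$ is an integer. Choose a rational $\theta>0$ of polynomial bit size such that changing all entries by at most $\theta$ changes each of these determinants by at most $3^{-k}$.

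Let $Y=(Y_1,\dots,Y_k)$ range over tuples of positive semidefinite matrices of order $n+1$ with unit diagonal. Define

$$\Sigma_i=G_iY_iG_i^T+\theta^2I,\qquad f(Y,x)=\log\det\sum_i\mathrm e^{x_i}\Sigma_i,\qquad F=\max_Y\min_{\sum x_i=0}f(Y,x).$$

*Computing $F$.* The function $f$ is concave in $Y$. It is convex in $x$, because $\det\sum t_i\Sigma_i$ has nonnegative coefficients by the Cauchy–Binet formula.

We have $\theta^2I\preceq\Sigma_i\preceq LI$ for a number $L$ of polynomial bit size. Hence $f(Y,x)\ge k(\max_i x_i+\log\theta^2)$ and $f(Y,0)\le k\log(kL)$. The inner minimum is therefore attained in the box $|x_i|\le k\log(kL/\theta^2)$.

On this box $f$ can be evaluated to any precision in polynomial time, and it has a Lipschitz constant of polynomial bit size. In off-diagonal coordinates, the domain of $Y$ is bounded and contains a ball of radius $1/n$ about the identity matrices. So the ellipsoid method [6], applied to the inner and then the outer problem, computes in polynomial time a rational $U'$ with

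$$\mathrm e^{F/2}\le U'\le1.1\,\mathrm e^{F/2}.$$

*Comparing $F$ with $\mu$.* The choice $Y_i=s_is_i^T$ shows that $\mu^2\le\mathrm e^F$.

Conversely, take an optimal $Y$. Independently for each $i$, let $s_i$ be the sign vector of a centered Gaussian vector with covariance $Y_i$. With $\arcsin$ applied entrywise, its power series and the Schur product theorem give

$$\mathbb E\,s_is_i^T=\tfrac2\pi\arcsin[Y_i]\succeq\tfrac2\pi Y_i.$$

Put $z_i=G_is_i+\theta s_i'$, where the $s_i'$ are further independent uniform sign vectors. Then $\mathbb Ez_iz_i^T\succeq\frac2\pi\Sigma_i$. By multilinearity and independence, $\mathbb E\det(z_1,\dots,z_k)^2$ is the coefficient of $t_1\cdots t_k$ in $\det\sum t_i\mathbb Ez_iz_i^T$. Theorem 3.4 and $k!/k^k\ge\mathrm e^{1-k}$ give

$$(\mu+3^{-k})^2\ge\mathrm e^{1-k}(2/\pi)^k\mathrm e^F=\mathrm e\,\kappa^{-2k}\mathrm e^F.$$

Thus $\mu\le U'\le\frac34\kappa^k(\mu+3^{-k})$. Return $U=\lfloor U'\rfloor$, which is at least $\mu$. If $\mu=0$, then $U=0$. If $\mu\ge1$, then $\mu+3^{-k}\le\frac43\mu$, and so $U\le\kappa^k\mu$. ∎

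**Corollary 5.2 (Relative error and width).** *For an interval matrix with $k\ge1$ uncertain rows, one can compute in polynomial time an enclosure that is both a relative and a width $2\kappa^k$-approximation.*

*Proof.* We have $[-U,U]\subseteq[-\kappa^k,\kappa^k]\cdot\det(\mathbf A)$. So $[-U,U]$ is a relative $2\kappa^k$-approximation.

For the width, put the uncertain rows first. For $i\le k$, form $\mathbf A^{(i)}$ by keeping the rows before $i$, shifting row $i$ to midpoint zero, and replacing the later rows by their midpoints. It has $i$ uncertain rows. Let $U_i$ be its bound from Theorem 5.1.

Telescoping over the rows writes $\det A-\det A_c$ as a sum of one element from each $\det(\mathbf A^{(i)})$. Hence

$$\mathbf d=\det A_c+\sum_{i\le k}[-U_i,U_i]$$

is an enclosure. By linearity in row $i$, twice any element of $\det(\mathbf A^{(i)})$ is a difference of two elements of $\det(\mathbf A)$. Since $\kappa>2$,

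$$\mathrm w(\mathbf d)\le\sum_{i\le k}\kappa^i\cdot2\mu(\mathbf A^{(i)})\le2\kappa^k\,\mathrm w(\det(\mathbf A)).$$

Return $\mathbf d\cap[-U,U]$. ∎

## 6. Hardness of approximation – special cases

In this section the exponent is the order $n$. Since $k\le n$, Corollary 5.2 shows that both lower bounds are optimal up to the value of the base, for relative error and for width. Throughout, $G$ is a graph with $m$ edges from Theorem 3.3. It has $\nu\le2m$ vertices.

### 6.1. Matrices with $A_\Delta=E$

The next theorem contains both parts of Theorem 3.1.

**Theorem 6.1 (Unit radii).** *There is $c>1$ such that $c^n$-approximation is NP-hard for matrices $[A_c-E,A_c+E]$ with $A_c$ nonnegative, symmetric and positive definite.*

*Proof.* Introduce two coordinates $s_v,s_v'$ for each vertex and one coordinate $y_{uv}$ for each edge. There are $N=2\nu+m\le5m$ of them. For $x=(s,s',y)$, define

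$$(Cx)_{uv}=s_u+s_u'+s_v+s_v'+2y_{uv}.$$

For a sign vector $x$, put $w_v=s_vs_v'$. The minimum of $(Cx)_{uv}^2$ over $y_{uv}=\pm1$ is 0 if $w_u\ne w_v$, and 4 otherwise.

The row sums of $C$ are 6 and its column sums are at most 3. So $B_0=I-C^TC/36$ satisfies $\frac12I\preceq B_0\preceq I$, and its absolute row sums are at most $3/2$. Its inverse $\sum_j(C^TC/36)^j$ is nonnegative. By convexity,

$$\max_{x\in[-1,1]^N}x^TB_0x=\beta N,\qquad\text{where }\beta=1-\frac{\operatorname{uc}(G)}{9N}.$$

We need a random maximizer with bounded second moments. Fix an optimal bipartition $w$. Take independent uniform signs $s_v$, put $s_v'=w_vs_v$, and choose each $y_{uv}$ optimally, with $y_{uv}=s_u$ in case of a tie. Every coordinate is an odd function of the signs at one vertex or at the two ends of an edge. So it has mean zero and is independent of all but at most nine coordinates. Hence $\mathbb Exx^T\preceq9I$.

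Fix a rational $\rho\in(0,1)$ with $176\rho\le\gamma/90$. Put $p=N^2$, $n=2p$ and

$$B=\operatorname{diag}(I_p,\ \rho\,I_N\otimes B_0),\qquad A_c=\frac N\rho B^{-1}.$$

The matrix $A_c$ is nonnegative, symmetric and positive definite, and $\det A_c\ge1$. For $X\in[-E,E]$,

$$\det(A_c+X)=\det A_c\cdot\det(I+M),\qquad M=\frac\rho NB^{1/2}XB^{1/2}.$$

*Upper bound.* Applying $\log z\le z-1$ to the eigenvalues of $(I+M)(I+M)^T$ gives

$$\log|\det(I+M)|\le\operatorname{tr}M+\tfrac12\|M\|_F^2.$$

Here $\operatorname{tr}M\le\frac\rho N\sum_{i,j}|B_{ij}|\le3N$. Split $X$ into four blocks of order $p$. In $\|B^{1/2}XB^{1/2}\|_F^2$, the diagonal blocks contribute at most $p^2$ and $\rho^2p^2$, and each off-diagonal block contributes at most $\rho\beta p^2$. Therefore

$$\|M\|_F^2\le\rho^2p\,(1+2\rho\beta+\rho^2).$$

*Lower bound.* Let $L$ be a random strictly upper triangular matrix of order $n$ with independent rows. For $i\le p$, row $i$ has independent uniform signs in columns $i+1,\dots,p$, followed by $N$ independent copies of the random maximizer. The last $p$ rows are zero. For $X=L-L^T$, the matrix $M$ is skew-symmetric and

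$$\|M\|_F^2=\rho^2(p-1+2\rho\beta p).$$

Each row of $L$ has squared length at most $2p$ and second-moment matrix at most $9I$. Thus $\mathbb E\|LL^T\|_F^2\le p(2p)^2+p^2\cdot18p=22p^3$. Fix an $L$ that satisfies this bound. The triangle inequality for the Schatten 4-norm, together with $B\preceq I$, gives

$$\|MM^T\|_F^2\le\frac{\rho^4}{p^2}\cdot16\cdot22p^3=352\rho^4p.$$

Using skew-symmetry and $\log(1+z)\ge z-z^2/2$ for $z\ge0$, we obtain

$$\log\det(I+M)=\tfrac12\log\det(I+MM^T)\ge\tfrac12\|M\|_F^2-88\rho^4p.$$

*The gap.* The two bounds show that

$$\Big|\log\frac{\mu(\mathbf A)}{\det A_c}-\frac{\rho^2p}2-\rho^3\beta p\Big|\le88\rho^4p+3N.$$

In the two cases of Theorem 3.3, the number $\beta$ lies on opposite sides of a known interval of length at least $\gamma/45$. So $\log\mu(\mathbf A)$ lies on opposite sides of a known interval of length at least $\gamma\rho^3p/90-6N=\Omega(n)$. After rounding the threshold to a rational number, Lemma 2.2 applies. ∎

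### 6.2. Matrices with $A_c=I$

Preconditioning by the inverse of the midpoint leads to $A_c=I$. If also $\varrho(A_\Delta)<1$, then all determinants are positive and the smallest is $\det(I-A_\Delta)$. Whether the largest can be computed in polynomial time was left open in [11, Section 6.3].

**Theorem 6.2 (Identity midpoint).** *For every fixed $\rho\in(0,1)$ there is $c>1$ such that $c^n$-approximation is NP-hard for matrices with $A_c=I$ and $\varrho(A_\Delta)\le\rho$. It is also NP-hard to estimate their maximum determinant within the factor $c^n$.*

*Proof.* Subdivide every edge $g$ of $G$ by a vertex, also called $g$. Take the Cartesian product of the resulting graph with the cycle on $1,\dots,6$. For each edge $g=uv$ of $G$, split $(g,1)$ into two twins. Both twins are adjacent to $(g,2)$ and $(g,6)$. One is also adjacent to $(u,1)$, and the other to $(v,1)$. The graph $\mathcal K$ so obtained is bipartite, has degrees at most 5, and has $n=6\nu+7m\le19m$ vertices.

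Neither factor of the product has a 4-cycle. Consequently the 4-cycles of $\mathcal K$ fall into groups of thirteen, one group for each $g=uv$. Six lie between the layers $u$ and $g$, six lie between $g$ and $v$, and one passes through both twins.

Give the edges of $\mathcal K$ signs, and define the sign of a cycle as their product. Let $h_u$ be the sign of the hexagon in layer $u$. Each edge with an end in layer $g$ lies in exactly two cycles of the group of $g$, and in no other 4-cycle. Each edge of the hexagons $u$ and $v$ lies in exactly one cycle of that group. The product of the thirteen signs is therefore $h_uh_v$.

The thirteen cycles are connected through their shared edges. By flipping these edges we can realize every sign pattern with product $h_uh_v$. So the least number of positive cycles in the group is 0 if $h_u\ne h_v$, and 1 otherwise. The signs $h_u$ can be chosen freely. Hence the least total number of positive 4-cycles is $\operatorname{uc}(G)$.

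Fix a rational $r>0$ with $5r\le\rho$ and $10^5r^2\le\gamma$. Let $A_c=I$, and let $A_\Delta$ be $r$ times the adjacency matrix of $\mathcal K$. Then $\varrho(A_\Delta)\le\rho$. The vertices of $\mathbf A$ are the matrices

$$\begin{pmatrix}I&rY\\-rZ^T&I\end{pmatrix},$$

where $Y$ and $Z$ are signings of the biadjacency matrix of $\mathcal K$. Such a matrix has determinant $\det(I+r^2YZ^T)$. The Cauchy–Binet formula for $[I,\ rY][I,\ rZ]^T$ and the Cauchy–Schwarz inequality give

$$\det(I+r^2YZ^T)^2\le\det(I+r^2YY^T)\det(I+r^2ZZ^T).$$

Thus $\mu(\mathbf A)=\max_Y\det(I+r^2YY^T)$, and this is the maximum determinant.

The number $\operatorname{tr}YY^T$ does not depend on the signs. Counting closed walks shows that $\operatorname{tr}(YY^T)^2$ is a known constant plus eight times the number of positive 4-cycles. The eigenvalues of $YY^T$ are at most 25, and $0\le\log(1+z)-z+z^2/2\le z^3/3$ for $z\ge0$. Since $19\cdot25^3/3<10^5$,

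$$\log\mu(\mathbf A)\in L_0-4r^4\operatorname{uc}(G)+[0,\,10^5r^6m]$$

for a number $L_0$ computable in polynomial time.

The two cases of Theorem 3.3 are therefore separated by the factor $\exp(3\gamma r^4m)\ge\exp(3\gamma r^4n/19)$. This proves the second claim. Since $\mu(\mathbf A)\ge1$, the first follows from Lemma 2.2. ∎

## 7. Conclusion

Assume P ≠ NP. For matrices with $k$ uncertain rows, the best relative error and the best overestimation of width that can be guaranteed in polynomial time both have exponential base $\sqrt{\pi\mathrm e/2}$. In terms of the order $n$, an exponential loss is unavoidable even for unit radii around a nonnegative positive definite midpoint, and even for regular matrices with identity midpoint.

We have not determined the optimal base in terms of $n$. Our results place it in $(1,\sqrt{\pi\mathrm e/2}\,]$, both in general and for the two special classes. The enclosure of Section 5 relies on the ellipsoid method, and a practical method with the same guarantee would be of interest.
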